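# Competitive Distribution Estimation Is as Easy as Profile Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

*Competitive* estimation asks for a distribution estimator that performs nearly as well as a genie who knows the probabilities but not which symbol has which. Its worst-case KL regret is about $n^{-2/3}$. *Structural* estimation gives faster rates for simple distributions, but needs the symbols in the right order. This paper shows that structural rates carry over to the competitive problem. For every code for sample profiles, there is an estimator whose regret, on every distribution over every alphabet, is at most $\mathrm{polylog}(n)/n$ times one plus the code's redundancy. Hence for every label-invariant class, cumulative min-max regret and profile redundancy agree up to logarithmic factors. A single estimator has regret $\tilde{\mathcal O}(1/n)$ on power laws, $\tilde{\mathcal O}(t/n)$ on $t$-valued distributions, and the optimal $\tilde{\mathcal O}(n^{-4/5})$ on log-concave distributions, under any unknown relabeling. The proof analyzes the exact genie through a correlation-decay theorem for weighted perfect matchings.

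## 1 Outline

Section 2 defines the problem, reviews earlier work, and states the results. Section 3 proves the main result, Theorem 1. Section 4 derives the characterization for arbitrary classes and analyzes an explicit estimator. Sections 5 and 6 prove the corollaries for structured families.

## 2 Results

**Notation** Let $\Delta_k$ be the set of distributions over $[k]$, and $\langle p\rangle$ the set of relabelings of $p$. In an i.i.d. sample of fixed size $n\ge3$, symbol $x$ appears $N_x$ times, and $\Phi_\mu$ symbols appear $\mu$ times. The *profile* is $\Phi=(\Phi_\mu)_{\mu\ge1}$, a partition of $n$, and $P_p$ is its law. We write $D$ for KL divergence, $v^\downarrow$ for the sorted version of a vector, and $e_x$ for a coordinate vector. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log n$ and no dependence on $k$.

**The genie** Define
$$Z_p(N):=\frac1{k!}\sum_{\pi\in S_k}\prod_xp_{\pi(x)}^{N_x},\qquad m^p_x(N):=\frac{Z_p(N+e_x)}{Z_p(N)}.$$
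The rule $m^p$ is Bayes for the uniform prior on $\langle p\rangle$ and has the same expected loss on all relabelings. It is therefore min-max for a genie who knows $\langle p\rangle$. The *regret* of an estimator $\hat p$ is
$$r_n(p,\hat p):=\mathbb E\,D(p\|\hat p)-\mathbb E\,D(p\|m^p).$$
For a class $\mathcal P\subseteq\Delta_k$ closed under relabeling, the min-max regret and the profile redundancy are
$$r_n(\mathcal P):=\inf_{\hat p}\sup_{p\in\mathcal P}r_n(p,\hat p),\qquad \mathrm{Red}_n(\mathcal P):=\inf_Q\sup_{p\in\mathcal P}D(P_p\|Q).$$

**Prior work** Orlitsky and Suresh [2] introduced this regret. Han, Niles-Weed, Shen, and Wu [3] matched their $n^{-2/3}\wedge k/n$ lower bound up to a power of $\log(nk)$, under Poisson sampling. They approximate the genie by a coordinatewise rule, an approach developed further in [6]. Profile redundancy was studied separately, and is $\tilde\Theta(n^{1/3})$ for unrestricted distributions [7, 8].

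Hao and Orlitsky [1] asked for an excess loss that also shrinks when the distribution is simple. They obtained $\tilde{\mathcal O}(D_\Phi/n)$, where $D_\Phi$ is the number of distinct multiplicities. Their bound holds against the stronger *natural* genie, for which it is tight in the sense of [5]. However, $D_\Phi$ misses much structure: it has order $n^{1/3}$ even for some uniform distributions.

**Main results** Every profile code can be turned into an estimator.

**Theorem 1.** *For every distribution $Q$ over partitions of $n$, there is an estimator $\hat p$ such that for all $p\in\Delta_k$,*
$$r_n(p,\hat p)\le\tilde{\mathcal O}\left(\frac{D(P_p\|Q)+1}{n}\right).$$

For example, let $\tilde p_0,\dots,\tilde p_{n-1}$ be any estimators for sample sizes $0,\dots,n-1$, which may use the symbol order freely. Let $Q$ be the profile law of the sequence they generate. The chain rule and data processing give
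$$r_n(p,\hat p)\le\tilde{\mathcal O}\Big(\frac1n+\min_{p'\in\langle p\rangle}\frac1n\sum_{t<n}\mathbb E_{p'}D(p'\|\tilde p_t)\Big).$$
Thus any structural guarantee on average risk becomes a competitive guarantee under the most favorable labeling. Theorem 1 also has a converse for every class.

**Theorem 2.** *For every $\mathcal P\subseteq\Delta_k$ closed under relabeling,*
$$r_n(\mathcal P)\le\tilde{\mathcal O}\left(\frac{\mathrm{Red}_n(\mathcal P)+1}{n}\right)\quad\text{and}\quad \mathrm{Red}_n(\mathcal P)\le\sum_{t<n}r_t(\mathcal P).$$
*Consequently, both $1+\sum_{t<n}r_t(\mathcal P)$ and $1+\max_{t\le n}t\,r_t(\mathcal P)$ are $\tilde\Theta(1+\mathrm{Red}_n(\mathcal P))$.*

The estimator in Theorem 1 comes from a min-max argument. For a list of candidate distributions, a penalized form of profile maximum likelihood [9] suffices. Section 3 defines an explicit estimator $\hat p[q]$ that uses Good-Turing for rare symbols and the genie of $q$ for the others.

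**Theorem 3.** *Let $W$ be a prior on a finite set of strictly positive distributions. Let $\hat q$ maximize $W(q)^6P_q(\Phi)$ among the candidates with $\|\sqrt{N^\downarrow}-\sqrt{nq^\downarrow}\|_\infty\le2\log^2n$, and be a fixed candidate if there are none. For every $p$ and every candidate $q$ with $\|\sqrt{np^\downarrow}-\sqrt{nq^\downarrow}\|_\infty<\log^2n$,*
$$r_n(p,\hat p[\hat q])\le\tilde{\mathcal O}\left(\frac{D(P_p\|P_q)+\log(1/W(q))+1}{n}\right).$$

**Structured distributions** One code, and hence one estimator, serves many families at once.

**Corollary 1.** *There is a single estimator $\hat p^*$ with the following property for every $p$. List $h\le2n^4$ distinct symbols $x_1,\dots,x_h$ in any order, including all those with $p_x\ge n^{-3}$. Let $f$ be a polynomial of degree at most $d$ on each of $t\ge1$ intervals that partition $[h]$. Then*
$$r_n(p,\hat p^*)\le\tilde{\mathcal O}\Big(\sum_{i\le h}\big(\sqrt{p_{x_i}}-f(i)\big)^2+\frac{t(d+1)}n\Big).$$

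**Corollary 2.** *Up to logarithmic factors, $\hat p^*$ has the following regret on all relabelings of each family.*

| Family | Implied by [1, 3] | $\hat p^*$ |
|---|---|---|
| All distributions | $n^{-2/3}$ | $n^{-2/3}$ |
| At most $t$ distinct nonzero probabilities | $n^{-2/3}$ | $t/n$ |
| Geometric, or $p_x\propto(x+b)^{-\alpha}$ with any $\alpha,b\ge0$ | $n^{-2/3}$ | $1/n$ |
| Log-concave or log-convex | $n^{-2/3}$ | $n^{-4/5}$ |
| $p_x\le cx^{-\alpha}$, for fixed $c\ge1$ and $\alpha>1$ | $n^{-\max\{2/3,\,\alpha/(\alpha+1)\}}$ | $n^{-(\alpha+1)/(\alpha+2)}$ |

*If $p$ is only within squared Hellinger distance $\eta$ of such a distribution, the bound increases by $\tilde{\mathcal O}(\eta)$. For $k=n$, the log-concave rate, the last rate, and the rate $t/n$ for $2\le t\le n^{1/3}/\log n$ are optimal up to logarithmic factors.*

**Scope** The power of $\log n$ is large, and unlike [1] we make no claim about running time. Theorem 1 has no analogue for the natural genie. Indeed, every estimator trails that genie by $\tilde\Omega(n^{-1/2})$ on some $p$ [4]. By the first row above, so does $m^p$ for some $p$, although $\langle p\rangle$ has zero redundancy.

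## 3 Proof of Theorem 1

**Proof sketch** The usual conversion from codes to estimators [10] averages over sample sizes. This fails here, because the genie is still learning the labels, and its loss changes with the sample size by far more than the regret we seek. Instead, we show that two genies that disagree at sample size $n$ also disagree over the sizes in $[n/2,n]$. The profile likelihood then tells them apart. This requires $m^q$ to be a smooth function of the multiplicities. Since $m^q$ is an expectation over a random perfect matching, we begin with three lemmas on matchings.

Several ideas have precedents. Coupling matchings along a path of disagreement appears in [11]. Uncrossing edges to shorten a long path is known from one-dimensional random permutations; see [12] for exponential localization in that setting. We need a correlation length that is polylogarithmic in the number of vertices at each location, and this calls for additional switchings. Controlling a first derivative through higher ones follows the one-dimensional argument of [13]. The final likelihood argument follows [14, 15].

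### Coupling Two Random Matchings

View the rows and columns of a nonnegative matrix $K$ as the sides of a bipartite graph, with edge weights $K(u,v)=K(v,u)$. A *system* is a vertex set that has a perfect matching of positive weight. Its random matching $\pi$ has probability proportional to the product of its edge weights, and $\pi(u)$ is the partner of $u$. Vertices $u,v$ on the same side are *twins* if $\lambda K(u,\cdot)\le K(v,\cdot)\le2\lambda K(u,\cdot)$ for some $\lambda>0$.

Two systems are *neighbors* if their symmetric difference consists of two vertices, called the *tips*. We couple their matchings using two moves.

- *Advancing a tip.* Sample its partner in the system containing it, and delete both vertices from that system.
- *A joint move*, allowed when the tips are twins. The tips then lie in different systems. Tip $u$ has partner $c$ with probability proportional to $K(u,c)$ times a factor common to both tips. So the two partners can be sampled to coincide with probability at least $1/2$. Do so, and delete each pair from its system.

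After either move, the systems are equal or are neighbors. Given the sampled edges, the rest of each matching is the random matching of the reduced system. Once the systems are equal, we complete them identically. Any adaptive sequence of moves therefore gives a coupling, in which vertices not *touched* by a move have the same partner in both matchings.

**Lemma 1.** *Let $X$ be a set of pairwise twin rows.*

*(a) Neighbors can be coupled so that the expected number of touched rows in $X$ is at most $4$.*

*(b) In a system containing $X$, let $g=\sum_{j\in X}g_j(\pi(j))$ with $|g_j|\le1$. Then $\|g-\mathbb Eg\|_r=\mathcal O(\sqrt{r|X|})$. Also, $\sum_{j\in X}|\mathrm{Cov}(g_j(\pi(j)),g'(\pi(l)))|\le10$ for every row $l$ and every $|g'|\le1$.*

*(c) The number $\nu$ of matching edges between $X$ and a given set of columns satisfies $\mathrm{Var}(\nu)\le5\,\mathbb E\nu$.*

*Proof.* Advance any tip outside $X$, and make a joint move when both tips are in $X$. Each round ending in a joint move or in equality touches at most two rows of $X$, and is the last round with probability at least $1/2$. This proves (a).

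Conditioning on two different partners of one row leaves two neighbors. So in any system, the conditional mean of $g$ given one row's partner varies by at most $10$. Revealing the rows of $X$ one by one and applying Azuma's inequality gives the moment bound. Choosing the signs of the $g_j$ gives the covariance bound.

Likewise, the conditional mean of $\nu$ varies by at most $5$. If $A_j$ is the event that row $j$ contributes to $\nu$, then $\mathrm{Var}(\nu)=\sum_j\Pr(A_j)(\mathbb E[\nu|A_j]-\mathbb E\nu)\le5\,\mathbb E\nu$. □

**Lemma 2.** *Let $J$ be a set of at least two rows of a system. Suppose that each $l\in J$ lies in a class of $\rho_l$ pairwise twin rows of the system, and that these classes are equal or disjoint. Let $G_1,\dots,G_r$ be bounded by $1$, each a function of the partner of one row of $J$, with every row of $J$ used. Their joint cumulant is at most $(2r)^{\mathcal O(r)}\prod_{l\in J}\rho_l^{-1/2}$ in absolute value.*

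*Proof.* Let $\epsilon_l:=\min\{1,Cr/\sqrt{\rho_l}\}$ for a large constant $C$. We first show that for $S\subseteq J$ and centered complex functions $f_l$,
$$\Big|\mathbb E\prod_{l\in S}f_l(\pi(l))\Big|\le\prod_{l\in S}\epsilon_l\|f_l\|_\infty.\tag{1}$$
For the rows with $\epsilon_l<1$, choose disjoint sets $B_l$ of at least $\rho_l/(4r)$ rows from their classes, avoiding $J$. For $j\in B_l$, let $\chi_j$ be $K(l,\cdot)/K(j,\cdot)$, scaled to lie in $[1,2]$ on the common support. The weight of a matching times $\chi_j(\pi(j))$ is unchanged when $l$ and $j$ exchange partners.

Let $U$ and $V$ be the averages over $j\in B_l$ of $\chi_j(\pi(j))$ and $f_l(\pi(j))\chi_j(\pi(j))$. For every $G$ depending only on partners of rows outside $B_l\cup\{l\}$, the exchange gives $\mathbb E[f_l(\pi(l))UG]=\mathbb E[VG]$. Equivalently,
$$\mathbb E[f_l(\pi(l))G]=\mathbb E[\tilde f_lG],\qquad\tilde f_l:=\frac{V-f_l(\pi(l))(U-\mathbb EU)}{\mathbb EU}.$$
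Taking $G=1$ shows that $\mathbb EV=\mathbb E[f_l(\pi(l))(U-\mathbb EU)]$. So Lemma 1(b) gives $\|\tilde f_l\|_r\le\epsilon_l\|f_l\|_\infty$. Replacing these factors one at a time and applying Hölder's inequality proves (1).

Now take complex $|t_i|\le c/r$. Let $g_l:=\exp(\sum t_iG_i)$, where the sum is over the indices attached to row $l$, and let $f_l:=g_l/\mathbb Eg_l-1$. For a small constant $c$, we have $\sum_l\|f_l\|_\infty\le1/4$. By (1),
$$H(t,z):=\log\mathbb E\prod_{l\in J}(1+z_lf_l)$$
is analytic and bounded by $1$ for $|z_l|\le1/\epsilon_l$. Cauchy's estimate bounds $\kappa(z):=\partial_{t_1}\cdots\partial_{t_r}H(0,z)$ by $(r/c)^r$. Moreover, $\kappa$ vanishes when any $z_l$ is zero, and $\kappa(1,\dots,1)$ is the joint cumulant because $|J|\ge2$. The Schwarz lemma in each $z_l$ completes the proof. □

### Decay of Correlations

Give each vertex an integer *level*, and assume that $K(u,v)=0$ when the levels differ by more than $w\ge1$. A *cell* is the set of rows, or the set of columns, of one level. An interval of levels is *regular* if each of its cells consists of at most $n$ pairwise twins, and within the interval
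$$K(j,i')K(j',i)\le K(j,i)K(j',i')\tag{2}$$
whenever row $j$ has lower level than row $j'$ and column $i$ has lower level than column $i'$.

**Lemma 3.** *There is $\ell=(2w\log n)^{\mathcal O(1)}$ such that the following holds. Suppose that the tips of two neighbors have level at most $z$, and that $(z,z+h]$ is regular. Then there is a coupling that, with probability at least $1-e^{-\lfloor h/\ell\rfloor}$, touches no level above $z+h$. The same holds with the order of levels reversed.*

*Proof.* Write "poly" for $(2w\log n)^{\mathcal O(1)}$. Put $\tau:=\lceil\log_2n\rceil+1$, $z_t:=z+5wt$, and $\ell_0:=5w\tau+3w$. Call $(z,z+\ell_0]$ the window. It suffices to make the systems equal with probability $1/\mathrm{poly}$ while touching nothing above the window. After a failure, we repeat in the next window.

Draw the two matchings independently. Their union contains an alternating path joining the tips, and advancing the tips reveals this path from its ends. Let $A$ and $B$ be the paths followed from the two tips, each up to its first row above level $z_\tau$. Let $\mathcal J$ be the event that there is no such row, or that $A$ and $B$ visit a common cell of the window.

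Choose a cell of the window uniformly. Advance each tip until it is in that cell, or is a row above $z_\tau$, or the systems are equal. Make a joint move if both tips are in the cell. This succeeds with probability at least $\Pr(\mathcal J)/(4\ell_0)$. It remains to show that $\Pr(\mathcal J)\ge1/\mathrm{poly}$.

*Crossings.* Suppose that $\mathcal J$ fails, and fix $t\in[\tau]$. Stop $A$ and $B$ at their first rows above $z_t$. Their highest columns have different levels. From the path that reaches the higher column, select its first step into a column of that level. From the other path, select its last step.

The first selected edge has the lower row and the higher column, as on the left of (2). All four endpoints have levels in $(z_t-2w,z_t+2w]$. One step goes from a row to a column and the other goes the opposite way. Since $A$ and $B$ traverse the alternating path in opposite directions, both edges belong to the same matching. Call it $\pi$, and call the other one $\pi'$.

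Write the selected steps of $A$ and $B$ as $u\to u'$ and $v\to v'$, with cells $U,U',V,V'$. Let $x_t\ge1$ count the $\pi$-edges between $U$ and $U'$. Let $y_t$ and $y_t'$ count the $\pi$-edges and the $\pi'$-edges between $U'$ and $V'$.

In the two switchings below, we fix $t$, the cells involved, and the matchings that contain the selected steps. There are only poly such choices.

*First switching.* Choose any of the $x_t$ edges $\tilde u\tilde u'$ of $\pi$ with $\tilde u\in U$ and $\tilde u'\in U'$. Replace it and $vv'$ by $v\tilde u$ and $\tilde u'v'$. By (2), the weight does not decrease.

Originally $B$ avoids $U$, and $A$ avoids $V$. Also, $A$ can traverse $\tilde u\tilde u'$ only from $\tilde u$. So $A$ is unchanged until it first reaches $U$, while $B$ now first enters $U$ by the step $v\to\tilde u$. Hence the new pair of matchings lies in $\mathcal J$ and determines the edge $v\tilde u$. To undo the switch, it remains to choose one of the $y_t+1$ edges of the new $\pi$ between $U'$ and $V'$. Weighted double counting gives
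$$\mathbb E\Big[\mathbb 1_{\mathcal J^c}\frac{x_t}{y_t+1}\Big]\le\mathrm{poly}\cdot\Pr(\mathcal J).\tag{3}$$

*Second switching.* Let $t<\tau$. The step of $A$ selected for $t+1$ lies above level $z_t+3w$, so it comes after $u'$. Let $c$ be the last vertex of $A$ in $U'$ before that step. The path leaves $c$ by a $\pi'$-edge $cc'$.

Choose any of the $y_t'$ edges $\tilde c\tilde v$ of $\pi'$ with $\tilde c\in U'$ and $\tilde v\in V'$. It lies on neither path, since $A$ avoids $V'$ and $B$ avoids $U'$. Replace the two edges by $c\tilde v$ and $\tilde cc'$. Since $c$ and $\tilde c$ are twins, the weight falls by a factor of at most $2$.

Now $B$ is unchanged, and $A$ first enters $V'$ by $c\to\tilde v$. So the new pair lies in $\mathcal J$ and determines $c\tilde v$. To recover $\tilde c$, choose the step selected for $t+1$ among its $x_{t+1}$ possibilities, a number that the switch preserves. Walking backward from it along alternating edges, the first vertex in $U'$ is $\tilde c$. Therefore
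$$\mathbb E\Big[\mathbb 1_{\mathcal J^c}\frac{y'_t}{x_{t+1}}\Big]\le\mathrm{poly}\cdot\Pr(\mathcal J).\tag{4}$$

*Doubling.* For a row cell and a column cell of the window, let $\nu_1,\nu_2$ count the edges between them in the two matchings, and let $\bar\nu:=\mathbb E\nu_1$. Lemma 1 gives $\mathbb E(\nu_i-\bar\nu)^2\le5\bar\nu+36$. Put $M:=144\ell_0^2$. By Chebyshev's inequality, with probability at least $1/2$ we have $|\nu_i-\bar\nu|\le\bar\nu/2+M$ for both $i$ and all pairs of cells. On this event, $y_t\le3y_t'+4M$ for all $t$ whenever $\mathcal J$ fails.

By (3) and (4), outside an event of probability $\mathrm{poly}\cdot\Pr(\mathcal J)$, the event $\mathcal J$ fails and
$$y_t+1>(4M+7)x_t,\qquad x_{t+1}>y'_t\qquad\text{for all }t<\tau.$$
Together, these inequalities force $x_{t+1}>2x_t$, and hence $x_\tau>n$. This is impossible, so $\mathrm{poly}\cdot\Pr(\mathcal J)\ge1/2$. □

### Smoothness of the Genie

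Until the end of this section, $n$ is large and all distributions are strictly positive, unless stated otherwise. Set
$$R:=\log^2n,\quad\delta:=\frac1{1000R},\quad w:=\Big\lceil\frac{30R}\delta\Big\rceil,\quad\Lambda:=\ell R^3,\quad T:=\lceil10^4\Lambda^2\rceil.$$
The letter $L$ denotes a fixed power of $\log n$ that may change from line to line. A quantity is *negligible* if it is $e^{-\Omega(R^2)}$. Multiplication by $n^{\mathcal O(\log n)}$ preserves this property.

Fix $p$. Write $\theta_x:=np_x$ and $H_a:=\{x:\theta_x\ge aT\}$. Symbol $l$ is *near* $x$ if $|\sqrt{\theta_l}-\sqrt{\theta_x}|\le\Lambda$. A distribution $q$ is *close* if $\|\sqrt{nq^\downarrow}-\sqrt{np^\downarrow}\|_\infty\le3R$. Since $m^q$ depends only on $\langle q\rangle$, we label a close $q$ in the same order as $p$.

For $s\in[n/2,n]$, let $\mathbb E_s$ denote expectation under independent $N_x\sim\mathrm{Poi}(sp_x)$, and let
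$$\mathcal B_s:=\{N:|\sqrt{N_x}-\sqrt{sp_x}|\le R\text{ for all }x\}.$$
Let $N^t$ be the multiplicities of the first $t$ samples. Let $\mathcal T$ be the event that $|\sqrt{N^t_x}-\sqrt{tp_x}|\le R/2$ for all $x$ and all $t\le n$. On $\mathcal T$, we have $N^{\lfloor s\rfloor}\in\mathcal B_s$.

For large $u$, Poisson tail bounds give $\Pr(|\sqrt{\mathrm{Poi}(\theta)}-\sqrt\theta|>u)\le2\min\{1,\theta\}e^{-u^2}$. Conditioning the Poisson sample size to equal the integer part of its mean multiplies nonnegative expectations by at most $\mathcal O(\sqrt n)$. So $\mathcal B_s$ and $\mathcal T$ fail with negligible probability, uniformly in $k$.

Write $\nabla_lg(N):=g(N+e_l)-g(N)$ and $f^q_x:=\sqrt{n/p_x}\,(m^q_x-p_x)$.

**Lemma 4.** *Let $q$ be close, $s\in[n/2,n]$, and $N\in\mathcal B_s$. With $x$ ranging over $H_1$, the following hold at $N$.*

*(a) $|f^q_x|=\mathcal O(R)$, so $m_x^q=(1+o(1))p_x$. If $l$ is not near $x$, then $\nabla_lf^q_x$ is negligible.*

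*(b) $\sum_x|\nabla_lf^q_x|\le L$ for every $l$.*

*(c) The matrix $(\sqrt{\theta_l}\,\nabla_lf^q_x)_{x,l}$ has operator norm at most $L$. So does its version with the backward differences $f_x^q(N)-f_x^q(N-e_l)$, over $N_l\ge1$.*

*(d) For $r=\lceil\log n\rceil+1$,*
$$\sum_{l_1,\dots,l_r\text{ near }x}\theta_{l_1}\cdots\theta_{l_r}(\nabla_{l_1}\cdots\nabla_{l_r}f^q_x)^2\le L^r.$$

*Proof.* Consider real $y\ge0$ with $\|y-N\|_\infty\le R$. Then $m_x^q(y)$ is the mean of $q_{\pi(x)}$ under the weights $q_i^{y_j}$, and $|\sqrt{y_j}-\sqrt{sq_j}|\le5R$ for all $j$.

*Long edges.* Place row $j$ at position $\sqrt{y_j}$ and column $i$ at position $\sqrt{sq_i}$. Suppose that a matching has an edge of length $d>20R$, with midpoint $\zeta\ge d/2$. This edge joins the index set $I=\{i:\sqrt{sq_i}\le\zeta\}$ to its complement, so another edge crosses in the opposite direction. Write the two edges as $ji'$ and $j'i$, with $j,i\in I$. Whichever one is the long edge,
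$$y_{j'}-y_j\ge d\zeta/8\ge2,\qquad\log(q_{i'}/q_i)\ge d/(2\zeta),\qquad q_{i'}\ge1/n.$$
The weight of the matching is thus at most $nq_ie^{-d^2/32}$ times that of the matching with $i$ and $i'$ exchanged. Summing over $i$ and the at most $n$ choices of $i'$, a long edge has probability at most $n^2e^{-12R^2}$.

*Levels.* Give row $j$ level $\lfloor\sqrt{N_j}/\delta\rfloor$ and column $i$ level $\lfloor\sqrt{sq_i}/\delta\rfloor$. Set to zero the weights of edges whose levels differ by more than $w$. These edges are all long, so this changes $f_x^q(y)$ negligibly. It therefore suffices to treat the truncated weights, keeping the levels fixed as $y$ varies.

Consider a cell at position $\zeta\ge\Lambda$. It has at most $n$ vertices. In a row cell, $y_j$ varies by at most $2.1\delta\zeta$, and $\log q_i$ varies over the adjacent columns by at most $2.1(2w+1)\delta/\zeta$. The product is below $\log2$, so the rows are twins. The same calculation applies to column cells. At $y=N$, inequality (2) holds for the weights $q_i^{N_j}$ and is preserved by truncation. Hence at $y=N$, the levels above $\Lambda/\delta$ are regular.

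*Part (a).* For $l$ near $x$, the variables
$$\sqrt{n/p_x}\,(q_{\pi(x)}-p_x)\quad\text{and}\quad\sqrt{\theta_l}\log(q_{\pi(l)}/p_l)\tag{5}$$
are $\mathcal O(R)$ after truncation. This bounds $f_x^q$. Changing $N_l$ by one replaces a row, and so gives a pair of neighbors. If $l$ is not near $x$, a regular interval of at least $\Lambda$ levels separates the tips from row $x$. Lemma 3 then applies.

*Parts (b)–(d).* Take $l_1,\dots,l_r$ near $x$. The scaled difference $\sqrt{\theta_{l_1}\cdots\theta_{l_r}}\,\nabla_{l_1}\cdots\nabla_{l_r}f^q_x$ is an average of joint cumulants of the variables (5), over $y=N+\sum_iu_ie_{l_i}$ with $u\in[0,1]^r$. Symbols near any given one occupy at most $L$ cells. So Lemma 1(b) and part (a) prove (b).

Let $\rho_l$ be the size of the cell of row $l$, and let $J:=\{x,l_1,\dots,l_r\}$. For $r\le R$, Lemma 2 bounds the scaled difference by $L^r\prod_{l\in J}\rho_l^{-1/2}$ if $|J|\ge2$. If $|J|=1$, the bound is $L^r$, as for any cumulant of bounded variables.

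For $r=1$, the diagonal entries in (c) are therefore at most $L$. The remaining near entries between any two cells have Frobenius norm at most $L$, and each cell interacts with at most $L$ others. The entries that are not near have negligible Frobenius norm, since $\sum_l\theta_l=n$. This proves (c), and the backward case is identical.

For (d), there are at most $(r+1)^r$ patterns of equalities among $x,l_1,\dots,l_r$. Each distinct index other than $x$ contributes a factor $\sum_{l\text{ near }x}1/\rho_l\le L$. □

### The Disagreement between Two Genies

For a close $q$, define
$$d_x:=m_x^p-m_x^q,\qquad v_x:=\sqrt{n/p_x}\,d_x,\qquad Y_a:=\sum_{x\in H_a}v_x^2,\qquad\bar Y_a(s):=\mathbb E_sY_a.$$
Since $v=f^p-f^q$, the bounds of Lemma 4 apply to $v$. For $a\ge1$, we always have $Y_a\le2n^2$.

**Lemma 5.** *For $a\in\{1,9\}$, $s\in[n/2,n]$, and $0\le\lambda\le1/L$, both*
$$\mathbb E\big[\mathbb 1_{\mathcal T}e^{\lambda(Y_a(N^{\lfloor s\rfloor})-2\bar Y_a(s))}\big]\quad\text{and}\quad\mathbb E\big[\mathbb 1_{\mathcal T}e^{\lambda(\bar Y_a(s)/2-Y_a(N^{\lfloor s\rfloor}))}\big]$$
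*are $\mathcal O(\sqrt n)$.*

*Proof.* Let $\tilde v(N)$ be $(v_x)_{x\in H_a}$ evaluated at the coordinatewise projection of $N$ onto the box $\mathcal B_s$. Let $G:=1+\|\tilde v\|_2^2$. Then
$$\nabla_lG=\langle\tilde v(N),\nabla_l\tilde v\rangle+\langle\tilde v(N+e_l),\nabla_l\tilde v\rangle,\tag{6}$$
so $|\nabla_lG|\le L$ by Lemma 4(a,b).

The Poisson log-Sobolev inequality [16] states that
$$\mathrm{Ent}(e^g):=\mathbb E_s[ge^g]-\mathbb E_s[e^g]\log\mathbb E_s[e^g]\le\sum_lsp_l\,\mathbb E_s[\nabla_lg\,\nabla_le^g].$$
For $|\lambda|\le1/L$, it gives $\mathrm{Ent}(e^{\lambda G})\le\mathcal O(\lambda^2)\sum_lsp_l\,\mathbb E_s[(\nabla_lG)^2e^{\lambda G}]$.

For $l\notin H_{1/2}$, the difference $\nabla_lG$ is negligible. For the other $l$, bound the two terms of (6) separately. Lemma 4(c) handles the first. For the second, use the identity
$$sp_l\,\mathbb E_s[g(N+e_l)]=\mathbb E_s[N_lg(N)].\tag{7}$$
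Whenever the resulting backward difference is nonzero, $N_l\le2\theta_l$. So the backward version of Lemma 4(c) applies, and
$$\mathrm{Ent}(e^{\lambda G})\le L\lambda^2\,\mathbb E_s[Ge^{\lambda G}].$$
With $\psi(\lambda):=\log\mathbb E_se^{\lambda G}$, this reads $(\psi/\lambda)'\le L\psi'$. Integration gives $\psi(\lambda)\le\lambda\,\mathbb E_sG/(1-L\lambda)$ for $|\lambda|\le1/(2L)$.

Finally, $\mathbb E_sG$ differs negligibly from $1+\bar Y_a(s)$, and $G=1+Y_a$ on the box. Conditioning on the sample size completes the proof. □

### Changing the Sample Size

We use two identities. Suppose that a vector $G(N)$ is permuted along with the symbols. Under either fixed or Poisson sampling,
$$\mathbb E\sum_xp_xG_x(N)=\mathbb E\sum_xm_x^p(N)G_x(N).\tag{8}$$
Indeed, both sides are unchanged by relabeling $p$, and $m^p$ is the posterior mean under a random relabeling. Second, since $\sum_lZ_q(N+e_l)=Z_q(N)$,
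$$\sum_lm_l^q\,\nabla_lm_x^q=0.\tag{9}$$

Write $\mathrm{avg}_s$ for the average over $s\in[n/2,n]$.

**Lemma 6.** *For every close $q$, we have $\bar Y_9(n)\le L\,(1+\mathrm{avg}_s\bar Y_1(s))$.*

*Proof.* We first prove a reverse Poincaré inequality: for $x\in H_1$,
$$\mathbb E_s\sum_l\theta_l(\nabla_lv_x)^2\le L\,\mathbb E_sv_x^2+\mathcal O(1/n).\tag{10}$$
Expand $v_x$ in products of orthonormal Charlier polynomials. Let $a_j$ be the squared norm of the part with total degree $j$ in the coordinates near $x$. The operator $\sqrt{sp_l}\,\nabla_l$ maps the degree-$i$ polynomial in $N_l$ to $\sqrt i$ times the polynomial of degree $i-1$. Hence
$$\mathbb E_s\sum_{l_1,\dots,l_r\text{ near }x}\Big(\prod_isp_{l_i}\Big)(\nabla_{l_1}\cdots\nabla_{l_r}v_x)^2=\sum_jj(j-1)\cdots(j-r+1)\,a_j.$$
For $r=\lceil\log n\rceil+1$, Lemma 4(d) bounds this by $L^r$, because the contribution from outside the box is negligible. For any $b\ge2r$,
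$$j\le b+(2/b)^{r-1}j(j-1)\cdots(j-r+1).$$
Taking $b=2eL^2$ gives $\sum_jja_j\le b\,\mathbb E_sv_x^2+1/n$. Symbols not near $x$ contribute negligibly to (10), which proves it.

To apply (8), we need a version of $Y_a$ that does not refer to labels. Define
$$\omega(\mu):=\frac{n^2}\mu\mathbb 1_{\mu\ge4T},\qquad\Psi:=\sum_x\omega(N_x)d_x^2,\qquad\phi(s):=\mathbb E_s\Psi.$$
On $\mathcal B_s$,
$$\frac n{2p_x}\mathbb 1_{x\in H_9}\le\omega(N_x)\le\frac{3n}{p_x}\mathbb 1_{x\in H_3}.$$
Thus $\bar Y_9(s)/2\le\phi(s)\le3\bar Y_1(s)$, up to negligible terms. Also $\phi'(s)=\mathbb E_s\sum_lp_l\nabla_l\Psi$, where
$$\nabla_l\Psi=\big(\omega(N_l+1)-\omega(N_l)\big)d_l(N+e_l)^2+\sum_x\omega(N_x)(\nabla_ld_x)^2+2\sum_x\omega(N_x)d_x\nabla_ld_x.$$

The function $\omega$ increases only at $4T$. By (7), the first term therefore contributes at most $4T\phi(s)/s$. By (10), the second contributes at most $L(1+\bar Y_1(s))/n$.

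In the third term, (8) lets us replace $p_l$ by $m_l^p$. Applying (9) to both $p$ and $q$ gives
$$\sum_lm_l^p\nabla_ld_x=-\sum_ld_l\nabla_lm_x^q.$$
On the box, only $x\in H_3$ occur. Indices $l\notin H_1$ then contribute negligibly, by Lemma 4(a) and $\sum_l|d_l|\le2$. What remains is
$$-\frac2n\sum_{x\in H_3,\,l\in H_1}\frac{\omega(N_x)p_x}n\,v_x\big(\sqrt{\theta_l}\,\nabla_lf_x^q\big)v_l,$$
which is at most $LY_1/n$ by Lemma 4(c).

Altogether, $\phi'(s)\le L(1+\bar Y_1(s))/n$. Integrating from $s$ to $n$ and averaging over $s$ proves the lemma. □

### Disagreement Implies Low Likelihood

Write $Y^q$ for $Y_9$ evaluated at the full sample.

**Lemma 7.** *For every close $q$,*
$$\mathbb E\left[\mathbb 1_{\mathcal T}\Big(\frac{P_q(\Phi)}{P_p(\Phi)}\Big)^{1/6}e^{Y^q/L}\right]\le n.$$

*Proof.* Let $h_t:=\sum_x\big(\sqrt{m_x^p(N^t)}-\sqrt{m_x^q(N^t)}\big)^2$. Let $L_0\ge1$ be the factor in Lemma 6. Take the largest $\lambda\le1/20$ allowed in Lemma 5, and put $\lambda':=\lambda/(4L_0)$. Define
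$$\xi_1:=\lambda'\big(Y^q-2\bar Y_9(n)\big),\qquad\xi_2:=\lambda\,\mathrm{avg}_s\big(\bar Y_1(s)/2-Y_1(N^{\lfloor s\rfloor})\big),$$
$$\xi_3:=\frac12\log\frac{P_q(\Phi)}{P_p(\Phi)}+\frac12\sum_{t<n}h_t.$$
By Lemma 5 and Jensen's inequality, $\mathbb E[\mathbb 1_{\mathcal T}e^{\xi_i}]=\mathcal O(\sqrt n)$ for $i=1,2$.

The variable $\xi_3$ is label-invariant, so we may compute $\mathbb Ee^{\xi_3}$ under a random relabeling of $p$. Then the next symbol $X_{t+1}$ has conditional law $m^p(N^t)$. The likelihood ratio equals $\prod_{t<n}m^q_{X_{t+1}}(N^t)/m^p_{X_{t+1}}(N^t)$, and the square root of its $t$-th factor has conditional mean $1-h_t/2\le e^{-h_t/2}$. Hence $\mathbb Ee^{\xi_3}\le1$.

On $\mathcal T$, Lemma 4(a) gives $Y_1(N^{\lfloor s\rfloor})\le5nh_{\lfloor s\rfloor}$, so $\mathrm{avg}_sY_1(N^{\lfloor s\rfloor})\le10\sum_{t<n}h_t$. With Lemma 6, this yields
$$\xi_1+\xi_2+\xi_3\ge\lambda'Y^q+\frac12\log\frac{P_q(\Phi)}{P_p(\Phi)}-1.$$
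Hölder's inequality gives $\mathbb E[\mathbb 1_{\mathcal T}e^{(\xi_1+\xi_2+\xi_3)/3}]=\mathcal O(n^{1/3})$, and the lemma follows. □

### Final Estimator

For a candidate $q$, let $\hat p[q]$ be the normalization of
$$\hat m_x:=\begin{cases}\dfrac{(\mu+1)(\Phi_{\mu+1}+1)}{n\,\Phi_\mu}&\text{if }N_x=\mu<10T,\\[2mm]\max\{m_x^q(N),1/n\}&\text{if }N_x\ge10T.\end{cases}$$

**Lemma 8.** *Let $\hat q$ be a possibly randomized function of $\Phi$, and let $\mathcal E:=\mathcal T\cap\{\hat q\text{ is close}\}$. Then*
$$r_n(p,\hat p[\hat q])\le\frac{L+2\,\mathbb E[\mathbb 1_{\mathcal E}Y^{\hat q}]}n+(\log n+2)\Pr(\mathcal E^c).$$

*Proof.* Write $\mathrm{kl}(a,b):=a\log(a/b)-a+b$, which is at most $(a-b)^2/b$. By (8), the regret equals $\mathbb E\,D(m^p\|\hat p[\hat q])$. Since $\log u\le u-1$, this is at most $\mathbb E\sum_x\mathrm{kl}(m_x^p,\hat m_x)$.

The symbols with $N_x\ge10T$ always contribute at most $\log n+2$. On $\mathcal E$ they lie in $H_9$, so by Lemma 4(a) they contribute at most $2Y^{\hat q}/n$.

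For $\mu<10T$, put $M_\mu:=\sum_xp_x\mathbb 1_{N_x=\mu}$ and $\hat M_\mu:=(\mu+1)(\Phi_{\mu+1}+1)/n$. By (8), the genie assigns total mass $\mathbb E[M_\mu|\Phi]$ to the symbols of multiplicity $\mu$. By convexity, these symbols contribute at most $\mathbb E\,\mathrm{kl}(M_\mu,\hat M_\mu)$.

On $\mathcal B_n$, only symbols outside $H_{11}$ enter $nM_\mu$ and $(\mu+1)\Phi_{\mu+1}$. Under Poisson sampling, both restricted sums have independent terms in $[0,11T]$, and by (7) they have the same mean $\gamma$. By Bernstein's inequality, both lie within $L\sqrt{\gamma+1}$ of $\gamma$, except with negligible probability. This remains true for fixed sample size. On that event, $n\hat M_\mu\ge(\gamma+1)/L$ for a larger $L$, so $\mathrm{kl}(M_\mu,\hat M_\mu)\le L/n$. Otherwise, it is at most $\log n+1+10T/n$. Summing over $\mu$ completes the proof. □

We now prove Theorem 1. Let $W$ be a finitely supported prior on strictly positive distributions. Draw $p\sim W$, sample from $p$, and draw $\hat q$ from the posterior $W_\Phi$ given the profile. Let $\bar P:=\sum_pW(p)P_p$, and let
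$$I:=\mathbb E\,D(W_\Phi\|W)=\sum_pW(p)D(P_p\|\bar P)\le\sum_pW(p)D(P_p\|Q).$$
The pairs $(p,\Phi)$ and $(\hat q,\Phi)$ have the same law. So, except with negligible probability, both $\sqrt{np^\downarrow}$ and $\sqrt{n\hat q^\downarrow}$ are within $R/2$ of $\sqrt{N^\downarrow}$. Thus $\Pr(\mathcal E^c)$ is negligible.

With $L$ from Lemma 7, define
$$\Gamma(q):=\mathbb 1_{\mathcal T}\,\mathbb 1_{q\text{ close}}\Big(\frac{Y^q}L+\frac16\log\frac{P_q(\Phi)}{P_p(\Phi)}\Big),\qquad\Xi:=\log\sum_qW(q)e^{\Gamma(q)}.\tag{11}$$
Lemma 7 gives $\mathbb E[e^\Xi|p]\le n+1$. By the variational formula for KL divergence,
$$\mathbb E\,\Gamma(\hat q)\le\mathbb E[D(W_\Phi\|W)+\Xi]\le I+\log(n+1).$$
The negative part of a log-likelihood ratio has mean at most $1/e$ under its numerator. Hence $\mathbb E|\log(P_p/\bar P)|\le I+1$, and the same holds for $\hat q$. It follows that $\mathbb E[\mathbb 1_{\mathcal E}Y^{\hat q}]\le L(I+1)$. Lemma 8 now gives
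$$\sum_pW(p)\Big[r_n(p,\hat p[\hat q])-\frac Ln\big(D(P_p\|Q)+1\big)\Big]\le0.\tag{12}$$

It remains to remove the prior. Mix $Q$ equally with the uniform law on partitions, at a cost of $\log2$, so that $D(P_p\|Q)$ is finite and continuous. Averaging $\hat p[\hat q]$ over $\hat q$ gives a deterministic estimator with no larger loss. Its probabilities are at least some $\epsilon(n,k)>0$ that does not depend on $W$.

The estimators obeying this lower bound form a compact convex set. The left side of (12) is continuous and convex in the estimator, and linear in $W$. Under these conditions, Fan's min-max theorem [17] exchanges the minimum over estimators with the supremum over priors. So one estimator satisfies the bound for every strictly positive $p$.

The genie's loss is continuous in $p$, since it is the conditional entropy of $X_{n+1}$ under $Z_p$ minus the entropy of $p$. The bound therefore extends to all of $\Delta_k$. For bounded $n$, the deterministic bounds in the proof of Lemma 8 give regret $\mathcal O(1)$. □

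## 4 Proofs of Theorems 2 and 3

**Theorem 2** The first inequality is Theorem 1 applied to a nearly optimal $Q$.

For the second, take estimators $\hat p_0,\dots,\hat p_{n-1}$, and let $Q$ be the law of the sequence they generate. By the chain rule, the divergence from the sequence law $Z_p$ to $Q$ is the average of $\sum_{t<n}r_t(p',\hat p_t)$ over $p'\in\langle p\rangle$. Passing to profiles cannot increase this divergence. Optimizing the estimators gives the claim.

Finally, $\mathrm{Red}_t(\mathcal P)$ is nondecreasing in $t$, because the profile of a subsample can be simulated from the profile of the sample. Together with $r_0=0$, $r_1,r_2=\mathcal O(1)$, and $\sum_{t\le n}1/t\le1+\log n$, this gives the last assertion. □

**Theorem 3** By continuity, assume that $p$ is strictly positive. On $\mathcal T$, the candidate $q$ satisfies the selection constraint, and $\hat q$ is close. By (11) and the choice of $\hat q$, on $\mathcal T$ we have
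$$\frac{Y^{\hat q}}L\le\Xi-\frac16\log\frac{W(\hat q)^6P_{\hat q}(\Phi)}{P_p(\Phi)}\le\Xi+\log\frac1{W(q)}+\frac16\log\frac{P_p(\Phi)}{P_q(\Phi)}.$$
The positive part of $\Xi$ has mean at most $\log(n+2)$. The positive part of the last logarithm has mean at most $D(P_p\|P_q)+1$. Lemma 8 completes the proof. □

## 5 Proof of Corollary 1

Let $\varepsilon$ be the expression inside $\tilde{\mathcal O}$. By Theorem 1, it suffices to build one code $Q$ with $D(P_p\|Q)=\mathcal O(n\varepsilon\log n)$ for every choice of $p$, list, and $f$.

Merge the unlisted symbols into one symbol $\star$, and call the resulting distribution $p^\circ$. We may assume that $d\le h$, and that $f$ is the least-squares fit for its intervals and degree. Then $\|f\|_2\le1$. Round its coefficients in a fixed orthonormal basis to multiples of $1/n$. Let $f(\star)$ be $\sqrt{p^\circ_\star}$, rounded in the same way. The numbers $h,t,d$, the breakpoints, and the rounded values have a prefix code of length $\mathcal O(t(d+1)\log n)$.

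Let $q$ on $[h]\cup\{\star\}$ be proportional to $f^2+n^{-5}$. Normalizing a vector at most doubles its distance from a unit vector, so $\|\sqrt{p^\circ}-\sqrt q\|_2^2=\mathcal O(\varepsilon)$. Every entry of $q$ is at least $n^{-\mathcal O(1)}$. Since $\mathrm{kl}(a,b)=\mathcal O(\log n)(\sqrt a-\sqrt b)^2$ whenever $a/b\le n^{\mathcal O(1)}$, we get $D(p^\circ\|q)=\mathcal O(\varepsilon\log n)$.

Let $Q_q$ be the profile law of $n$ samples from $q$, with each occurrence of $\star$ counted as a new symbol. Let $Q$ be the equal mixture of two laws: the mixture of all the $Q_q$ weighted according to the prefix code, and the uniform law on the at most $2^n$ partitions of $n$.

Let $P'$ be the profile law under $p$ when every occurrence of an unlisted symbol is counted as new. By data processing,
$$D(P'\|Q)\le nD(p^\circ\|q)+\mathcal O(t(d+1)\log n)=\mathcal O(n\varepsilon\log n).$$
Some unlisted symbol repeats with probability at most $n^2\cdot n^{-3}$. So $P'$ and $P_p$ are within total variation $1/n$. Their entropies then differ by $\mathcal O(1)$, and so do their expectations of $\log(1/Q)\le(n+1)\log2$. Hence $D(P_p\|Q)\le D(P'\|Q)+\mathcal O(1)$. □

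## 6 Proof of Corollary 2

**Upper bounds** We apply Corollary 1, listing the symbols of probability at least $n^{-4}$. A monotone list of these probabilities splits into $\mathcal O(\log n)$ intervals, called *octaves*, on each of which they vary by a factor of at most $2$.

*All distributions.* Sort the list, and round $\sqrt{p_x}$ to $s$ equally spaced values in each octave. This uses $\mathcal O(s\log n)$ constant pieces, with squared error $\mathcal O(s^{-2})$ times the listed mass. Take $s=\lceil n^{1/3}\rceil$.

*Distributions with $t$ values.* The sorted list has at most $t$ constant pieces.

*Enveloped power laws.* Give each of the first $s$ symbols its own piece. The others have total mass $\mathcal O(s^{1-\alpha})$, so the preceding rounding has squared error $\mathcal O(s^{-1-\alpha})$ on them. Take $s=\lceil n^{1/(\alpha+2)}\rceil$.

*Exact power laws.* Split the list into $\mathcal O(\log n)$ intervals on which both $p_x$ and $x+b$ vary by a factor of at most $1.1$. On each interval, $\sqrt{p_x}$ is a multiple of $(1+u)^{-\alpha/2}$, where $u$ is affine in $x$ and both $u$ and $\alpha u$ lie in $[0,0.1]$. Successive terms of the binomial series have ratio at most $0.15$ in absolute value. So degree $\mathcal O(\log n)$ gives relative error $1/n$. For geometric distributions, use the exponential series.

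*Log-concave and log-convex distributions.* The list consists of at most two monotone runs of consecutive symbols. On each octave, $g=\log p$ is monotone, is concave or convex, and has range less than $1$. Its slope at distance $y\ge1$ from the steeper end is therefore $\mathcal O(1/y)$.

Split the octave dyadically by this distance. The block at distance about $y$ can be cut into $\mathcal O(s)$ intervals of diameter $\mathcal O(y/s)$, on each of which the slope varies by $\mathcal O(1/(ys))$. On such an interval, $g$ varies by $\mathcal O(1/s)$ and is affine up to $\mathcal O(s^{-2})$. Hence $\sqrt p=e^{g/2}$ is affine up to relative error $\mathcal O(s^{-2})$. This gives $\mathcal O(s\log^2n)$ pieces and squared error $\mathcal O(s^{-4})$. Take $s=\lceil n^{1/5}\rceil$.

**Mis-specification** Suppose that $\|\sqrt p-\sqrt{p'}\|_2^2\le\eta$, with $p'$ a relabeled member of one of the families. Use the list and the approximation for $p'$. Append the remaining symbols with $p_x\ge n^{-3}$, and set $f=0$ on them. These symbols have $p'_x\le p_x/n$, so their total mass under $p$ is $\mathcal O(\eta)$. The squared error is therefore at most twice that for $p'$, plus $\mathcal O(\eta)$.

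**Lower bounds** Let $t$ be even. Spread mass $\beta$ over $t$ consecutive symbols in proportion to $\exp(-x/t-x^2/t^2)$, $x\in[t]$. Put any remaining mass on one preceding symbol. Group the $t$ symbols into consecutive pairs. Within each pair, move mass $c_0\sqrt{\beta/(nt)}$ in either direction, where $c_0$ is a small constant.

Changing one direction changes the law of the sample by $\mathcal O(c_0^2)$ in KL divergence. By Assouad's lemma, every estimator has expected squared Hellinger loss $\Omega(t/n)$ on one of these distributions, and its KL loss is at least as large.

Consecutive probabilities differ by $\Omega(\beta/t^2)$. If $n\beta/t^3\ge\log^2n$, then sorting the multiplicities identifies the labels except with probability $n^{-\omega(1)}$. The genie can assign the sorted probabilities accordingly, and mix in the uniform distribution with weight $n^{-2}$. Its loss is thus $\mathcal O(n^{-2})$, and the regret is $\Omega(t/n)$.

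For distributions with $t$ values, take $\beta=1$, rounding $t$ down to an even number. For log-concave distributions, take $\beta=1$ and $t\asymp n^{1/5}$. The relative perturbations are then $\mathcal O(c_0/t^2)$, which preserves log-concavity. For enveloped power laws, take $t\asymp n^{1/(\alpha+2)}/\log n$, and let $\beta$ be a small multiple of $t^{1-\alpha}$. □
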